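# For Analytic Regressions, Identifiability Implies Smooth On-line Parameter Estimation Only Under Implicit Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a linear regression can be estimated by a smooth differential equation as soon as they are identifiable on one time interval. We determine the analytic nonlinear models for which this remains true. Consider a structurally identifiable, continuous-time regression $y=f(\theta,u)$ with scalar output and rate-limited input, and estimators driven by $u$ and $y$ only. A finite-order $C^\infty$ estimator that converges for all identifying inputs exists on some box of parameters and inputs *if and only if*, on some box, the error $y-f(\theta,u)$ times a nonvanishing factor has the form $c(\theta)^\top\psi(u,y)$. On such a box, convergence can be made exponential and robust to small noise. If there is no such box, the order of a convergent $C^k$ estimator must tend to infinity with $k$. For scalar inputs and nondegenerate parameterizations, order $O(k)$ then suffices. For models affine in two of their parameters, the condition reduces to an algebraic test. In particular, $\theta_1+\theta_2e^{\theta_3u}$ has no such smooth estimator. An identifiable one-hidden-layer network with analytic activation has one, on some box, exactly when the activation is algebraic.

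## I. Introduction

An on-line estimator compresses a growing record of data into a state of fixed dimension. For a linear regression equation (LRE) $y=\phi^\top\theta$, the classical gradient algorithm converges exponentially under persistent excitation [2]. Much recent work replaces this requirement by interval excitation (IE), using stored data [3], dynamic regressor extension and mixing (DREM) [4]–[6], or resets [7].

Wang, Ortega, Bobtsov, Romero and Yi [1] showed that IE is the same as identifiability. They also gave a smooth estimator, called G+D, that converges exponentially under this assumption alone. For an LRE, therefore, a differential equation recovers the parameters whenever an off-line calculation can.

The situation for nonlinearly parameterized regression equations (NLPRE) is less complete. The results of [1], [6], [8] concern separable models $y=\phi^\top\mathcal S(\theta)$ with a monotonicity property. Non-separable models are treated in [9], [10], where parameter convergence requires persistent excitation. In [11], certain exponential nonlinearities are handled by deriving a new regression from the plant dynamics. The general observer design of [12] arrives at an identifiable non-separable regression, which is solved by minimization over the recorded data. These works leave open whether separability is a convenience or a necessity.

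The closest negative results that we know are the Darmois–Koopman–Pitman theorem [13] and the nonexistence of finite-dimensional optimal filters for the cubic sensor [14]. They concern likelihoods or conditional statistics of noisy data. In our problem the data are exact, and $2q+1$ suitable samples determine $q$ parameters [15]. The amount of information to be stored is thus no obstacle.

We address two key problems.

**KP1** Characterize the analytic regressions for which identifiability suffices for smooth on-line estimation, with no restriction on the order or structure of the estimator.

**KP2** Find a usable test for this property, and determine what can be done when it fails.

The contributions, all for continuous time and scalar output, are the following.

**C1** A consistent $C^\infty$ estimator exists on some box if and only if the model is *implicitly separable*. Otherwise, for every box and every order, some finite degree of smoothness is already impossible.

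**C2** On a box where the model is implicitly separable, identifiability gives exponential convergence and robustness to small noise. Neither monotonicity nor IE of an overparameterized regressor is needed.

**C3** For models affine in two parameters, implicit separability is equivalent to finite transcendence degree of the responses. This decides the question for exponential, friction and sinusoidal models, and for identifiable one-hidden-layer analytic networks.

**C4** For scalar inputs and nondegenerate parameterizations, every finite smoothness $k$ is attainable with order $O(k)$. Hence $C^\infty$ in C1 cannot be replaced by any fixed $C^k$.

Section II gives the definitions and Section III the main result. Its central step is proved in Section IV. Sections V and VI establish C3 and C4, and Section VII concludes. Three lemmata are deferred to the Appendix.

**Notation.** We write $\tilde\theta:=\hat\theta-\theta$ and denote the supremum norm by $\|\cdot\|_\infty$. A *box* is a product of compact intervals of positive length. A function is analytic on a box if it is real analytic on a neighborhood of it. The letter $C$ denotes positive constants that may change from line to line.

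## II. Identifiability, On-line Estimators and Implicit Separability

We consider the regression
$$
y(t)=f(\theta,u(t)), \tag{1}
$$
where $y\in\mathbb R$ and $u\in\mathbb R^\ell$ are measured and $\theta\in\mathbb R^q$ is constant. The following assumption is in force throughout.

**A.1** The function $f$ is analytic on a product $\Theta\times U$ of connected open sets, and $\theta\mapsto f(\theta,\cdot)$ is injective.

Let $\mathcal B=\Theta_0\times U_0\subset\Theta\times U$ be a box.

**Definition 1.** An input $u:[0,\infty)\to U_0$ is *admissible* if it is Lipschitz with constant one. It is *identifying* if, in addition, $\theta\mapsto f(\theta,u(\cdot))|_{[0,t_c]}$ is injective on $\Theta_0$ for some $t_c>0$.

For an LRE, the last condition is IE [1, Proposition 1].

**Definition 2.** A *$C^k$ estimator of order $m$*, with $1\le k\le\infty$, is a system
$$
\dot z=F(t,z,u,y),\qquad z(0)=z_0(u(0))\in\mathbb R^m,\qquad \hat\theta=H(t,z,u,y), \tag{2}
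$$
where $F$ is $C^k$ and the maps $z_0$ and $H$ are arbitrary. It is *consistent on $\mathcal B$* if, for every $\theta\in\Theta_0$ and every identifying input, the solution exists for all $t\ge0$ and $\hat\theta(t)\to\theta$.

This class contains the continuous-time gradient, least-squares and G+D schemes with smooth gains and regressors, together with any smooth finite-order prefilters. The output map may be discontinuous and may solve a global optimization problem.

**Definition 3.** The model is *implicitly separable (IS) on $\mathcal B$* if
$$
\Lambda(\theta,u,y)\,[\,y-f(\theta,u)\,]=c(\theta)^\top\psi(u,y)\quad\text{on }\mathcal B\times Y. \tag{3}
$$
Here $Y$ is a compact interval containing $f(\mathcal B)$ in its interior, $c$ and $\psi$ are analytic with values in some $\mathbb R^p$, and $\Lambda$ is analytic and nowhere zero. The model is *IS* if it is IS on some box.

Separable models satisfy (3) with $\Lambda=1$. The model $\theta_1e^{\theta_2u}$ with $\theta_1>0$ is also IS, with right-hand side $\log y-\log\theta_1-\theta_2u$.

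We call a function $c(\theta)^\top\psi(u,y)$ with $p$ terms a *kernel of rank at most $p$*. The set $\{y=f(\theta,u)\}$ is the *graph*.

**Lemma 1.** Suppose that, near some point of the graph, an analytic kernel $K\not\equiv0$ of finite rank vanishes on the graph. Then the model is IS.

*Proof.* By A.1, $\partial_{\theta_1}f\not\equiv0$. Move to a point of the graph where $\partial_{\theta_1}f\ne0$ and $K=(y-f)^j\Lambda_0$, with $j\ge1$ and $\Lambda_0\ne0$. The kernel $\partial_{\theta_1}^{j-1}K$ has finite rank and equals $(y-f)\Lambda$, where $\Lambda=j!\,(-\partial_{\theta_1}f)^{j-1}\Lambda_0$ on the graph. Restrict to a small box. ∎

If $q=1$, the model is always IS, because (1) can be solved locally as $\theta-g(u,y)=0$.

## III. Main Result

**Proposition 1.** Consider the regression (1) under A.1.

(i) Suppose the model is IS on $\mathcal B$. Define the estimator of order $p(p+1)/2$
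$$
\dot Q=e^{-t}\psi(u,y)\psi(u,y)^\top,\quad Q(0)=0,\qquad
\hat\theta=\frac{\int_{\Theta_0}\vartheta\,e^{-e^tJ_t(\vartheta)}\,d\vartheta}{\int_{\Theta_0}e^{-e^tJ_t(\vartheta)}\,d\vartheta}, \tag{4}
$$
where $J_t(\vartheta):=c(\vartheta)^\top Q(t)c(\vartheta)$ and $\psi$ is extended smoothly outside $U_0\times Y$. For every $\theta\in\Theta_0$ and every identifying input there are $C,\kappa>0$ such that
$$
|\tilde\theta(t)|\le C\big(e^{-\kappa t}+\|d\|_\infty^\kappa\big)
$$
for all measurements $y=f(\theta,u)+d$ with values in $Y$.

(ii) Suppose the model is not IS. For every box $\mathcal B$ and every $m$ there is a finite $k$ such that no $C^k$ estimator of order $m$ is consistent on $\mathcal B$.

Consequently, *a $C^\infty$ estimator of finite order that is consistent on some box exists if and only if the model is IS.*

### A. Sufficiency

The estimator (4) combines a regressor extension in the style of [16] with the integral formula for a minimizer of [17].

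*Proof of (i).* By (3),
$$
J_t(\vartheta)=\int_0^te^{-s}\Lambda^2\,[f(\theta,u)+d-f(\vartheta,u)]^2\,ds .
$$
The function $\vartheta\mapsto\int_0^{t_c}[f(\theta,u)-f(\vartheta,u)]^2ds$ is analytic and vanishes on $\Theta_0$ only at $\theta$. By the Łojasiewicz inequality [18], it is at least $C^{-1}|\vartheta-\theta|^L$ on $\Theta_0$, for some $L\ge2$. Thus, for $t\ge t_c$,
$$
C^{-1}|\vartheta-\theta|^L-C\|d\|_\infty^2\le J_t(\vartheta)\le C\big(|\vartheta-\theta|^2+\|d\|_\infty^2\big). \tag{5}
$$

Let $Z_t$ be the denominator in (4), and let $\mathbb E$ denote the mean under the density $e^{-e^tJ_t}/Z_t$. The entropy of this density is at most $\log\operatorname{vol}\Theta_0$, so
$$
e^t\,\mathbb EJ_t\le\log\operatorname{vol}\Theta_0-\log Z_t .
$$
Integrating only over $|\vartheta-\theta|\le e^{-t/2}$ and using (5) gives $-\log Z_t\le C(1+t+e^t\|d\|_\infty^2)$. Jensen's inequality and (5) now yield
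$$
|\tilde\theta|^L\le\mathbb E|\vartheta-\theta|^L\le C\big((1+t)e^{-t}+\|d\|_\infty^2\big).
$$
Since $\hat\theta\in\Theta_0$ at all times and $\|d\|_\infty$ is at most the length of $Y$, the claim follows. ∎

### B. Necessity

The idea is to show that the effect of a change of $\theta$ on the state can be cancelled by a change of $u$.

Fix a box $\Theta_1\times U_1\subset\mathcal B$ on which $\partial_{\theta_1}f\neq0$. Given $F$ and $z(0)$, call $T>0$ *short* if $|F|\le1/T$ whenever $t\le T$, $|z-z(0)|\le1$, $u\in U_1$ and $y\in f(\Theta_1\times U_1)$. On $[0,T]$, all trajectories considered below then stay in this ball.

Let $\Phi$ be the fundamental matrix of the linearization of (2) along a trajectory. For $s\in[0,T]$ and $v\in U_1$, define the *input columns* and the *output column*, respectively, as
$$
\Phi(s)^{-1}\,\partial_{v_i}\big[F(s,z(s),v,f(\theta,v))\big]\quad(1\le i\le\ell),
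\qquad
\Phi(s)^{-1}\,(\partial_yF)(s,z(s),v,f(\theta,v)). \tag{6}
$$
Columns with $v=u(s)$ are said to be *along* $(\theta,u)$. An *input minor* is a minor of a matrix made of input columns, taken at arbitrary times. A *mixed minor* may use columns of both kinds.

**Proposition 2.** Suppose the model is not IS. For every $m$ there is $k$ such that the following holds for every $C^k$ estimator of order $m$ and every initial state.

Let $T$ be short, let $u^*:[0,T]\to\operatorname{int}U_1$ be smooth, and let $j\geq1$. Let $\mathcal H$ be the space of smooth $\mathbb R^\ell$-valued functions with compact support in $(0,T)$ minus a given finite set. Assume that the input minors of size $j$ along $(\theta,u^*+\eta h)$ vanish for all $\theta\in\Theta_1$, all $h\in\mathcal H$ and all sufficiently small $|\eta|$, depending on $h$. Then the mixed minors of size $j$ along $(\theta,u^*)$ vanish for all $\theta\in\Theta_1$.

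This is proved in Section IV.

*Proof of Proposition 1(ii).* Take $k$ from Proposition 2 and any $C^k$ estimator of order $m$. Fix $u(0)\in\operatorname{int}U_1$ and a short $T$.

By Sontag's theorem [15], A.1 implies that a generic set of $2q+1$ points of any ball in $U$ distinguishes every pair of parameters. Choose such points very close to $u(0)$, and assign to them distinct instants in $(0,T)$. Let $\mathcal U$ be the set of smooth inputs in $\operatorname{int}U_1$ that start at $u(0)$, visit these points at these instants, satisfy $|\dot u|<1$, and are constant for $t\ge T$. The choices can be made so that $\mathcal U$ is nonempty, and all its elements are identifying. Define $\mathcal H$ using the same instants.

Let $r$ be the largest dimension of the span of the input columns along $(\theta,u)\in\Theta_1\times\mathcal U$. By lower semicontinuity of rank, it is attained at some $(\theta^*,u^*)$ with $\theta^*$ interior. Proposition 2 with $j=r+1$ shows that, along every pair in $\Theta_1\times\mathcal U$, the input and output columns together span at most $r$ dimensions.

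By the variational equation, the derivative of $z(T)$ in a direction $h\in\mathcal H$ is $\Phi(T)$ times the integral of the input columns against $h$. These integrals fill the span of the input columns. Hence we can choose $h_1,\dots,h_r\in\mathcal H$ such that
$$
(\theta,\beta)\mapsto z\big(T;\theta,u^*+\textstyle\sum_i\beta_ih_i\big)
$$
has $\beta$-derivative of rank $r$ at $(\theta^*,0)$. Its $\theta$-derivative is $\Phi(T)$ times an integral of output columns, so its total rank is exactly $r$ nearby.

By the constant rank theorem, every $\theta$ near $\theta^*$ has an input in $\mathcal U$ that produces *the same state* $z(T)$. All these inputs equal $u^*(T)$ for $t\ge T$.

The model is not IS, so $q\ge2$. Therefore two distinct parameters near $\theta^*$ also give the same value of $f(\theta,u^*(T))$. For these two, the states at time $T$ and all later measurements coincide. Their estimates coincide for $t\ge T$, which excludes consistency. ∎

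**Remark 1.** Dividing (3) by a nonzero entry of $c$ gives, locally, a separable NLPRE $\psi_1=\phi^\top\mathcal S(\theta)$ in measured signals. By A.1, $\mathcal S$ is injective, so its Jacobian has full column rank at some $\theta^\circ$. Near that point, $\mathcal S$ is strongly $P$-monotone with $P=\nabla\mathcal S(\theta^\circ)^\top$. Thus the two structural hypotheses of [1, Proposition 7] are *necessary* for smooth estimation, on some box and after a static change of the measured signals.

**Remark 2.** The proof uses the smoothness of $F$ only for small times, near the initial state and near one point of the graph. Projections or dead zones that are inactive there do not change the conclusion. The rate limit on $u$ may be any positive number.

## IV. Output Variations Can Be Reproduced by Input Variations

This section proves Proposition 2. A Taylor expansion at the initial state is not enough, since a smooth estimator may store information in flat terms such as $e^{-1/t}$. We compare instead the orders of magnitude of input and mixed minors, using asymptotic numbers in the sense of Robinson [19].

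Fix a nonprincipal ultrafilter on the positive integers. Limits in $n$ are taken along it, and statements about sequences are required to hold on a set belonging to it. Given positive $\varepsilon_n\to0$, the *rate* of a real sequence is
$$
\nu(x):=\lim_n\frac{\log|x_n|}{\log\varepsilon_n}\in[-\infty,\infty].
$$
We call $x$ *moderate* if $\nu(x)\ge0$, *negligible* if $\nu(x)>0$, and *appreciable* if $\nu(x)=0$. On moderate sequences, $\nu(xx')=\nu(x)+\nu(x')$ and $\nu(x+x')\ge\min\{\nu(x),\nu(x')\}$. The rate of a sequence of functions is the rate of its supremum norm.

*Proof of Proposition 2.* Suppose that, for a fixed $m$, there is a counterexample of class $C^n$ for every $n\ge2$. We may assume that $j\le m$ does not depend on $n$. The index $n$ is usually omitted.

### A. Choice of the scale

We use relaxed inputs. These are measurable families $\mu_s$ of probability measures on $U_1$, acting by
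$$
\dot z=\int F(s,z,v,f(\theta,v))\,\mu_s(dv).
$$
The definitions (6) apply to the resulting trajectories.

We will differentiate $z$, $\Phi^{\pm1}$ and the minors with respect to $\theta$ and $v$, along segments of relaxed inputs, and with respect to the positions of point masses. By the variational equations and Gronwall's inequality, their derivatives of order less than $n$ have bounds that depend only on the $n$-th counterexample. The same holds for their Lipschitz constants in time.

Let $C_n\ge2$ exceed these bounds and the $C^n$ norm of $F$ on the compact set involved. Let it also exceed $T$, $1/T$, the inverse distance from $u^*$ to $\partial U_1$, and the inverse modulus of one nonzero mixed minor of size $j$ along some $(\theta,u^*)$. Set
$$
\varepsilon_n:=C_n^{-n},\qquad \delta_n:=C_n^{-\sqrt n}.
$$
Then $C_n$, $T$ and $\delta_n$ are appreciable. In particular, every derivative of fixed order mentioned above is moderate.

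Let $V_s:=u^*(s)+[-\delta_n,\delta_n]^\ell\subset U_1$. Let $\mathcal K$ be the convex set of pairs $\xi=(\theta,\mu)$ with $\theta\in\Theta_1$ and $\mu_s$ supported in $V_s$. From now on, columns at time $s$ are taken at points $v\in V_s$.

A *cell* is a sequence of sets
$$
\mathcal C=(1-\lambda)\xi+\lambda\mathcal K,\qquad \xi\in\mathcal K,\quad\lambda\in(0,1]\text{ appreciable}.
$$
For $t\le T$, let $a_i(t,\mathcal C)$ be $t$ times the supremum of the moduli of the input minors of size $i$, over $\xi\in\mathcal C$ and columns at times up to $t$. Define $A_i(t,\mathcal C)$ in the same way with mixed minors. Both are continuous and nondecreasing in $t$, and vanish at $t=0$. Moreover, $a_i\le A_i$, and $A_{i+1}$ is at most a moderate multiple of $A_i$.

We will use the following property of cells.

**Shrinking.** *Let $M(\xi)$ be a minor with prescribed times and points $v$, whose rate on $\mathcal C$ is finite. Then $|M|\ge\frac14\sup_{\mathcal C}|M|$ on some cell contained in $\mathcal C$.*

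Indeed, parameterize the segments in $\mathcal C$ by $[0,1]$. By Lemma 2, the derivative of $M$ along them is at most $L\sup_{\mathcal C}|M|$, with $L\ge1$ appreciable. Contract $\mathcal C$ by the factor $1/(4L)$ towards a point where $|M|$ is at least half its supremum. The result is a cell with the stated property.

### B. The input minors are negligible

Let $h\in\mathcal H$ take values in $[-\delta_n,\delta_n]^\ell$. As a function of $\eta\in[0,1]$, an input minor of size $j$ along $(\theta,u^*+\eta h)$ vanishes near zero. Its derivative of order $n-1$ is bounded by $C_n\delta_n^{n-1}$. By Taylor's formula, the same bound holds for its value at $\eta=1$.

By the chattering lemma [20], the pair $(z,\Phi)$ generated by any $\xi\in\mathcal K$ is a uniform limit of pairs generated by such inputs $u^*+h$. In this approximation we may also prescribe $h$ at finitely many distinct instants of $(0,T)$ outside the excluded set. By continuity in the times, the bound therefore holds for every input minor of size $j$ on $\mathcal K$. Hence
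$$
a_j(T,\mathcal K)\ \text{is negligible},\qquad A_j(T,\mathcal K)\ge C_n^{-2}\ \text{is not}. \tag{7}
$$

### C. Induction on the size of the minors

We contradict (7) by proving the following statement for every $i\ge1$.

**(P$_i$)** *For every cell and every sequence $t\le T$, if $a_i(t,\mathcal C)$ is negligible, then so is $A_i(t,\mathcal C)$.*

Assume the statements with smaller index, and suppose that (P$_i$) fails. Choose a real $\gamma$ with $0<\gamma<\nu(a_i(t,\mathcal C))$. By continuity we can decrease $t$ until $A_i(t,\mathcal C)=\varepsilon_n^\gamma$. Then
$$
0<\nu(A_i(t,\mathcal C))=\gamma<\nu(a_i(t,\mathcal C)). \tag{8}
$$

Let $M$ be a mixed minor of size $i$, with times up to $t$ and finite rate $\alpha$ on $\mathcal C$. We claim that any output column of $M$ can be replaced by an input column without increasing the rate. Starting from a nearly maximal mixed minor, at most $i$ such replacements contradict (8). It thus suffices to prove the claim.

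Let the output column be at $(s,v^0)$. Expanding along it, write
$$
M(\xi)=\pi(\xi)^\top(\partial_yF)(s,z(s),v^0,f(\theta,v^0)),
$$
where $\pi$ collects the cofactors and $\Phi(s)^{-1}$. If the claim is false, then
$$
\nu\Big(\sup_{\xi\in\mathcal C,\ v\in V_s}\big|\pi(\xi)^\top\partial_v[F(s,z(s),v,f(\theta,v))]\big|\Big)>\alpha. \tag{9}
$$
By shrinking, take a cell $\mathcal C'\subset\mathcal C$ on which $|M|\ge\frac14\sup_{\mathcal C}|M|$.

*Step 1: varying $\theta$ with a nearly fixed state.* We construct a family $\xi(\theta)=(\theta,\mu(\theta))\in\mathcal C'$, on a $\theta$-box with appreciable sides, with two properties:

- $\bar z(\theta):=z(s;\xi(\theta))$ and $\bar\pi(\theta):=\pi(\xi(\theta))$ have moderate derivatives of each fixed order;
- $\partial_\theta\bar z$ is negligible.

Let $\rho$ be the largest index for which $a_\rho(s,\mathcal C')$ is appreciable, with $\rho=0$ if there is none. By (8), $\rho<i$. Furthermore,
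$$
A_{\rho+1}(s,\mathcal C')\ \text{is negligible}. \tag{10}
$$
This follows from the induction hypothesis if $\rho+1<i$, and from (8) otherwise.

If $\rho=0$, keep $\mu$ fixed. Since $\Phi(s)^{-1}\partial_\theta z(s)$ is an integral of output columns over $[0,s]$, it is negligible by (10).

Suppose $\rho\ge1$. Then $s$ is appreciable. By shrinking, some input minor of size $\rho$ has an appreciable lower bound on a cell
$$
(1-\lambda)(\theta^\circ,\mu^\circ)+\lambda\mathcal K\subset\mathcal C'.
$$
Let its columns be taken at times $s_l$, points $u^*(s_l)+w_l$ and coordinate directions $e_l$, for $l=1,\dots,\rho$.

Choose an appreciable $\tau\le\min\{s,\delta_n\}$, small enough that Lipschitz errors of order $\tau$ in the columns change this minor by less than half. After moving the $w_l$ by at most $\tau$ in each coordinate, we may assume that they lie in $[-\delta_n+\tau,\delta_n-\tau]^\ell$. Take intervals $I_l\subset[0,s]$ of length $\tau$ containing $s_l$. For $\beta\in[-\tau,\tau]^\rho$, set
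$$
\mu^\beta_{s'}:=(1-\lambda)\mu^\circ_{s'}+\frac\lambda\rho\sum_{l=1}^\rho\operatorname{Dirac}\big(u^*(s')+w_l+\beta_l\mathbf 1_{I_l}(s')e_l\big).
$$
For $\theta\in(1-\lambda)\theta^\circ+\lambda\Theta_1$, the pairs $(\theta,\mu^\beta)$ lie in the cell.

The vector $\Phi(s)^{-1}\partial_{\beta_l}z(s)$ is $\lambda\tau/\rho$ times an average of input columns close to the $l$-th chosen one. By the choice of $\tau$ and the Cauchy–Binet formula, some $\rho$ coordinates of $z(s)$ have an appreciable Jacobian determinant in $\beta$ at the center of the $(\theta,\beta)$-box. The implicit function theorem gives $\beta(\theta)$ that keeps these coordinates constant. It is defined on a box with appreciable sides, on which the determinant stays appreciable, and it has moderate derivatives.

Every column of $\Phi(s)^{-1}\partial_{(\theta,\beta)}z(s)$ is an integral over $[0,s]$ of columns (6) with bounded weights. By multilinearity and (10), the minors of size $\rho+1$ of $\partial_{(\theta,\beta)}z(s)$ are negligible. The derivative of each remaining coordinate along $\beta(\theta)$ is, up to sign, such a minor divided by the appreciable determinant. This completes Step 1.

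*Step 2: a kernel of fixed rank.* Let $z^0$ be the value of $\bar z$ at the center of its box. Then $\bar z-z^0$ has positive rate. Choose an integer $D$, independent of $n$, such that $(D+1)\,\nu(\bar z-z^0)>\alpha$. Let $F_D(z,v,y)$ be the Taylor polynomial of degree $D$ of $z\mapsto F(s,z,v,y)$ at $z^0$. Define
$$
K(\theta,v,y):=\bar\pi(\theta)^\top\big[F_D(\bar z(\theta),v,y)-F_D(\bar z(\theta),v^0,f(\theta,v^0))\big].
$$
The rank of $K$ is bounded independently of $n$, and its derivatives are moderate.

The Taylor remainders of $F$ and $\partial_yF$ have rate greater than $\alpha$. Integrating (9) in $v$ therefore shows that $K$ has rate greater than $\alpha$ on the graph over $v\in V_s$. On the other hand, at $(\theta,v^0,f(\theta,v^0))$ the derivative $\partial_yK$ differs from $M(\xi(\theta))$ by such a remainder, so it has rate $\alpha$.

By Lemma 3 the model is IS, contrary to the hypothesis. This proves the claim, hence (P$_i$), and contradicts (7). ∎

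## V. Application to Exponential Models and Neural Networks

Consider the following property of the responses.

**(T)** There are an integer $D$ and a nonempty open set of parameters such that any $D+1$ of the corresponding functions $f(\theta,\cdot)$ satisfy a nontrivial polynomial identity.

Equivalently, these functions generate a field of finite transcendence degree over $\mathbb R$.

**Proposition 3.** Under A.1, property (T) implies that the model is IS. If $f$ is affine in the pair $(\theta_1,\theta_2)$, the converse also holds.

*Proof.* Assume (T), and choose a transcendence basis $\chi(u)$ among the responses. For each $\theta$ in the open set, the functions $\chi^\alpha f(\theta,\cdot)^j$ with $|\alpha|+j\le N$ are linearly dependent for some $N$. For fixed $N$ this is a closed condition on $\theta$. By Baire's theorem, one $N$ works on an open set.

On a smaller open set the span of these functions has constant dimension. There, Cramer's rule gives analytic coefficients $c_{\alpha j}(\theta)$ of a nontrivial relation. The kernel $\sum c_{\alpha j}(\theta)\chi(u)^\alpha y^j$ vanishes on the graph, and it is nonzero because $\chi$ is algebraically independent. Lemma 1 applies.

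Conversely, assume (3). We may take the components of $\psi$ linearly independent. Note that $c$ never vanishes, because $\Lambda$ does not. Fix interior points $\theta\in\Theta_0$ and $u_1\in U_0$. There is a nonzero direction $e$ in the $(\theta_1,\theta_2)$-plane such that
$$
f(\theta+\tau e,u)=h_0(u)+\tau h_1(u),\qquad h_1(u_1)=0 .
$$
By A.1, $h_1\not\equiv0$.

Since $h_1(u_1)=0$, the Taylor coefficients at $u_1$ of $\psi(u,h_0+\tau h_1)$ are polynomials in $\tau$. For each small $\tau$ they are orthogonal to $c(\theta+\tau e)$. Their rank over $\mathbb R(\tau)$ is thus less than $p$, so they are annihilated by a nonzero polynomial vector $\tilde c(\tau)$.

Consequently $P(\tau,u,y):=\tilde c(\tau)^\top\psi(u,y)$ is a nonzero polynomial in $\tau$ with the root
$$
\tau=\frac{y-h_0(u)}{h_1(u)} .
$$
This holds on an open set. After clearing denominators, it holds on $U_0\times Y$ by analyticity.

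For all but finitely many $y\in Y$ we have $P(\cdot,\cdot,y)\not\equiv0$. Given finitely many parameters $\theta$, choose two values $y_1\neq y_2$ that are good for all of them. For each of these parameters, both functions $(y_i-h_0)/h_1$ are algebraic over the field generated by the $2p$ components of $\psi(\cdot,y_1)$ and $\psi(\cdot,y_2)$. Hence so are $h_1$ and $h_0=f(\theta,\cdot)$. This proves (T) with $D=2p$. ∎

**Proposition 4.**

(i) None of the following models, with scalar input and positive parameters, has a consistent $C^\infty$ estimator of finite order on any box:
$$
\theta_1+\theta_2e^{\theta_3u},\qquad
\theta_1+\theta_2e^{-\theta_3u^2}+\theta_4u,\qquad
\theta_1\sin(\theta_3u)+\theta_2\cos(\theta_3u).
$$

(ii) Let $\sigma:\mathbb R\to\mathbb R$ be analytic, and consider the network
$$
y=a_0+\sum_{i=1}^Na_i\,\sigma(w_i^\top u+b_i),\qquad N\ge1,
$$
with all weights unknown and ranging over an open set on which A.1 holds. It has a consistent $C^\infty$ estimator of finite order on some box if and only if $\sigma$ is an algebraic function.

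*Proof.* All these models are affine in two parameters. By Propositions 1 and 3, it suffices to test (T).

In (i), differences of responses give $e^{\lambda u}$, $e^{-\lambda u^2}$ and $\cos\lambda u$, respectively, for all $\lambda$ in an interval. Rationally independent values of $\lambda$ give algebraically independent functions, so (T) fails.

In (ii), if $\sigma$ is algebraic, every response is algebraic over $\mathbb R(u)$, and (T) holds. Conversely, assume (T). Take differences in $a_1$ and restrict $u$ to a line. For some $s_0$, the functions $x\mapsto\sigma(s_0+\lambda x)$, with $\lambda$ in an interval, then have a finite transcendence basis $\chi(x)$.

As above, the monomials $\chi^\alpha\sigma(s_0+\lambda x)^j$ up to some fixed degree are linearly dependent for all $\lambda$ in a smaller interval. Their Taylor coefficients at $x=0$ are polynomials in $\lambda$. Hence there is a nonzero polynomial $P$ with
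$$
P\big(\lambda,\chi(x),\sigma(s_0+\lambda x)\big)=0 .
$$
Fix $x\ne0$ such that $P(\cdot,\chi(x),\cdot)\not\equiv0$, and let $\lambda$ vary. This is an algebraic equation for $\sigma$. ∎

**Remark 3.** The second model in (i) is the Stribeck friction curve at positive velocity. Part (ii) excludes the hyperbolic tangent, logistic, softplus and Gaussian activations. It admits $s/\sqrt{1+s^2}$.

**Remark 4.** Additional information can remove the obstruction. If $\dot u$ is measured, the first model gives the separable relation $\dot y=\theta_3(y-\theta_1)\dot u$. An input known in advance, such as $u=t$, is also a different problem. In particular, Proposition 4 does not conflict with the rejection of time sinusoids in [1].

## VI. Estimators of Finite Smoothness

We now show that Proposition 1(ii) cannot be strengthened to a fixed $k$ valid for all orders. We add a nondegeneracy assumption.

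**A.2** The input is scalar, and $\partial_\theta f(\theta,\cdot)e\not\equiv0$ for all $\theta\in\Theta_0$ and $e\neq0$.

**Proposition 5.** Under A.1 and A.2, for every finite $k\ge1$ there is a $C^k$ estimator of order $O(k)$ with the following property. For every $\theta\in\Theta_0$ and every nonconstant admissible input, there are $C,\kappa>0$ such that
$$
|\tilde\theta(t)|\le C\big(e^{-\kappa t}+\|d\|_\infty\big)
$$
for all measurements $y=f(\theta,u)+d$ with bounded $d$. If $q\ge2$, the estimator is consistent on $\mathcal B$.

*Proof.* We run a polynomial regression and subtract the Taylor remainder, evaluated at the current estimate.

*Parameterization.* Store $a:=u(0)$ and put $x:=u-a$. Let $\mathcal S(\theta,a)\in\mathbb R^{p+1}$ contain the Taylor coefficients of $f(\theta,\cdot)$ at $a$ up to degree $p$.

By A.2, analyticity and compactness, $(\theta,a)\mapsto(\mathcal S,a)$ is an immersion on $\mathcal B$ for large $p$. It then separates all sufficiently close parameters. By A.1 and compactness, increasing $p$ separates the other pairs too. Fix such a $p$, so that the map is an embedding near $\mathcal B$. Set
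$$
b:=(p+1)^2,\quad N:=k+(2k+2)b,\quad \phi:=(1,x,\dots,x^p)^\top,\quad \bar\phi:=(x^{p+1},\dots,x^N)^\top .
$$
By extension from the embedded image, there are smooth compactly supported maps $\Gamma,\mathcal T,\mathcal R$ such that $\Gamma(\mathcal S,a)=\theta$ and
$$
f(\theta,a+x)=\phi^\top\mathcal S+\bar\phi^\top\mathcal T(\mathcal S,a)+x^{N+1}\mathcal R(\mathcal S,a,x) \tag{11}
$$
for $\theta\in\Theta_0$ and $a,a+x\in U_0$.

For small matrices $W$, the equation $S+W\mathcal T(S,a)=\eta$ has a unique solution $S=\Sigma(\eta,W,a)$, by contraction. Multiplying $W$ by a smooth cutoff extends $\Sigma$ to all $W$, with bounded derivatives of every positive order.

*The estimator.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $\gamma_g:=e^{-t}\chi(x/\delta)$, with $\delta>0$ fixed below, and $c_0:=\det\int_0^{1/2}\phi\phi^\top dx$. With zero initial conditions, define
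$$
\begin{aligned}
\dot M&=\gamma_g\phi\phi^\top,\qquad \dot{\bar M}=\gamma_g\phi\bar\phi^\top,\\
\dot\zeta&=\gamma_g\phi\,(y-\mathcal E),\\
\dot{\hat\theta}&=\Delta^{2k+2}\,[\Gamma(\hat S,a)-\hat\theta],
\end{aligned} \tag{12}
$$
where $\Delta:=\det M$, $\hat S:=\Sigma(M^{-1}\zeta,M^{-1}\bar M,a)$ and
$$
\mathcal E:=x^{N+1}\,\chi\big(c_0e^{-(p+1)t}x^b/\Delta\big)\,\mathcal R(\hat S,a,x).
$$
Where $\Delta=0$, both $\mathcal E$ and $\dot{\hat\theta}$ are set to zero. The entries of $M$ and $\bar M$ are $N+p+1$ distinct moments, so the order is $O(k)$.

*Smoothness.* Locally near $\Delta=0$, the derivatives up to order $k$ of $\Gamma(\hat S,a)$ and of $\chi(\cdot)\mathcal R$ are $O(|\Delta|^{-2k})$. On the support of the cutoff, $|x|^b\le C|\Delta|$. By the choice of $N$, all derivatives up to order $k$ of $\mathcal E$ and of the last right-hand side in (12) are $O(\Delta^2)$. Their extensions by zero are therefore $C^k$.

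*Exactness.* We need two facts about the trajectories.

First, suppose $0<|x(t)|\le2\delta$. The input has swept the interval between $0$ and $x(t)/2$ with speed at most one. Hence $M(t)$ dominates $e^{-t}$ times the integral of $\phi\phi^\top$ over that interval, and
$$
\Delta(t)\ge c_0e^{-(p+1)t}|x(t)|^b. \tag{13}
$$
The cutoff in $\mathcal E$ then equals one.

Second, suppose $\Delta>0$. By Cramer's rule and the Cauchy–Binet formula, a least-squares polynomial is an average of interpolating polynomials, weighted by squared Vandermonde determinants. Each column of $M^{-1}\bar M$ is thus an average of coefficient vectors of interpolants of some $x^j$, $j>p$, at $p+1$ nodes in $[-2\delta,2\delta]$. These coefficients are homogeneous polynomials of positive degree in the nodes. Fix $\delta$ so small that the cutoff in $\Sigma$ is inactive.

Now let $d=0$ and $\zeta^*:=M\mathcal S+\bar M\mathcal T(\mathcal S,a)$. Along $\zeta^*$ we have $\hat S=\mathcal S$ whenever $\Delta>0$. By (13), $\mathcal E$ equals the remainder in (11) whenever $\gamma_g\ne0$ and $x\ne0$. Both vanish when $x=0$. Hence $\zeta^*$ solves the $\zeta$-equation, and by uniqueness $\zeta=\zeta^*$. It follows that
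$$
\dot{\tilde\theta}=-\Delta^{2k+2}\,\tilde\theta .
$$
The function $\Delta$ is nondecreasing. For a nonconstant input, (13) shows that it is positive from some time $t_c$ on. This gives exponential convergence.

*Noise.* The matrices $M$ and $\bar M$ do not depend on $d$. The global Lipschitz constant of the $\zeta$-equation with respect to $\zeta$ is bounded on $[0,t_c]$ and is $O(e^{-t})$ afterwards. Gronwall's inequality gives $|\zeta-\zeta^*|\le C\|d\|_\infty$. Thus $|\Gamma(\hat S,a)-\theta|\le C\|d\|_\infty$ for $t\ge t_c$. Since $\Gamma$ is bounded, the stated estimate follows.

Finally, when $q\ge2$ a constant input cannot be identifying. ∎

**Remark 5.** The three models of Proposition 4(i) satisfy A.2. For each of them and each box, the least order $m_k$ of a consistent $C^k$ estimator satisfies
$$
m_k\to\infty,\qquad m_k=O(k).
$$
The estimators (4) and (12) establish existence. We make no claim about their numerical conditioning.

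## VII. Conclusions and Future Research

For structurally identifiable analytic regressions with scalar output, implicit separability is the exact local condition under which identifiability suffices for smooth, finite-order, continuous-time estimation. For every other such model, an estimator that converges for all identifying inputs must give up infinite smoothness, leave the class (2), or use additional information.

Three questions remain open.

- The proof of Proposition 2 gives no explicit $k$. We do not know whether $m_k$ must grow linearly.
- Proposition 5 is limited to scalar inputs.
- For state observation the plant dynamics supply further relations, and the counterpart of (3) has still to be found.

## Appendix A. Preliminary Lemmata

We use the rates of Section IV. The $n$-th function of a sequence is assumed to have a number of continuous derivatives that tends to infinity with $n$.

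**Lemma 2.** Let $g_n$ be defined on boxes with appreciable sides, and let each of its derivatives of fixed order be moderate. Then $\nu(\partial^\alpha g)\ge\nu(g)$ for every $\alpha$.

*Proof.* Taylor's formula and the equivalence of norms on polynomials give the Landau–Kolmogorov inequality
$$
\|\partial^\alpha g\|_\infty\le C\Big(h^{-|\alpha|}\|g\|_\infty+h^{k-|\alpha|}\max_{|\beta|=k}\|\partial^\beta g\|_\infty\Big).
$$
It holds for $k>|\alpha|$ and $h$ at most the shortest side, and $C$ depends only on $k$ and the dimension. Take $h=\varepsilon_n^\eta$ with $\eta>0$, and pass to rates. Then let $k\to\infty$, and finally $\eta\to0$. ∎

**Lemma 3.** Let $\mathcal B_n\subset\Theta_1\times U_1$ be boxes with appreciable sides. Let $K_n$ be kernels of rank at most $N$ whose derivatives of each fixed order are moderate on the graph over $\mathcal B_n$. Put
$$
g_j(\theta,u):=(\partial_y^jK)(\theta,u,f(\theta,u)),\qquad \nu_j:=\nu(g_j).
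$$
If $\nu_1<\nu_0$, the model is IS.

*Proof.* We first show that $\inf_j\nu_j$ is attained. Since $\nu_j\ge0$ and $\nu_1<\infty$, the quantity $\nu_j+\eta j$ has a finite minimum $\omega$ for each $\eta>0$. For all but countably many $\eta$, the minimizer $l$ is unique. On the graph, the chain rule gives
$$
\partial_{\theta_1}^a\partial_y^bK=(-\partial_{\theta_1}f)^a\,g_{a+b}+R_{ab},
$$
where $R_{ab}$ is a combination, with bounded coefficients, of derivatives of the $g_j$ with $j<a+b$.

At a point where $|g_l|$ is maximal, consider the matrix
$$
\big(\varepsilon_n^{\eta(a+b)-\omega}\,\partial_{\theta_1}^a\partial_y^bK\big)_{0\le a,b\le l}.
$$
By Lemma 2, the contributions of the $R_{ab}$ have rate at least $\eta$. The entries with $a+b=l$ are therefore appreciable, and all others are negligible. So the determinant is nonzero. The matrix has rank at most $N$, whence $l<N$. Letting $\eta\to0$ gives
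$$
\nu_*:=\min_{j<N}\nu_j=\inf_j\nu_j<\nu_0 .
$$

Choose $j$ with $\nu_j=\nu_*$, and points $x_n\in\mathcal B_n$ where $|g_j|$ is maximal. At the points of the graph above $x_n$, Lemma 2 shows that all Taylor coefficients of $\varepsilon_n^{-\nu_*}K_n$ are moderate. One of them is appreciable. All Taylor coefficients of the restriction to the graph are negligible.

The moderate sequences modulo the negligible ones form a field $\Bbbk\supset\mathbb R$. Taylor expansion at $x_n$ maps the analytic functions on $\Theta\times U$ into $\Bbbk[[\theta,u]]$ and commutes with differentiation. This map is injective, because a nonzero analytic function has a nonzero derivative at $\lim x_n$.

The Taylor series of $\varepsilon_n^{-\nu_*}K_n$ reduces to a nonzero formal series over $\Bbbk$, whose coefficient matrix has rank at most $N$. Write it as $\bar c(\theta)^\top\bar\psi(u,y)$, where $\bar c\ne0$ and the $p\le N$ components of $\bar\psi$ are linearly independent over $\Bbbk$. It vanishes on the formal graph. Lemma 4 completes the proof. ∎

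The last lemma is an instance of the Ritt–Seidenberg principle that abstract solutions of algebraic differential equations give analytic ones; see [21]. We prove it directly because the solution is needed at a real point.

**Lemma 4.** If formal series $\bar c,\bar\psi$ as in the last paragraph exist, the model is IS.

*Proof.* We may assume $q\ge2$. Let $\mathcal M$ be the fraction field of the analytic functions on $\Theta\times U$. It embeds in the fraction field $\mathcal L$ of $\Bbbk[[\theta,u]]$.

Let $\Psi$ be the restriction of $\bar\psi$ to the formal graph. Since $\partial_{\theta_1}f$ is bounded away from zero on $\Theta_1\times U_1$, the pair $(u,f)$ is part of a formal coordinate system. The components of $\Psi$ are thus independent over $\Bbbk$, and its derivatives span $\mathcal L^p$. The derivations
$$
X_i:=\partial_{\theta_i}-b_i\,\partial_{\theta_1},\qquad b_i:=\partial_{\theta_i}f/\partial_{\theta_1}f,\qquad 2\le i\le q,
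$$
annihilate the restrictions to the graph of $\bar\psi$ and of all its derivatives.

*Normalization.* The space
$$
\mathcal N:=\{c\in\mathcal L^p:\ c^\top\partial_u^\alpha\Psi=0\text{ for all }\alpha\}
$$
contains $\bar c$ and is stable under $\partial_u$. Take a nonzero $c\in\mathcal N$ of minimal support, with one entry equal to one. By minimality, $\partial_uc=0$, and $c$ is the only vector of $\mathcal N$ with this support and normalization.

By Cramer's rule, the entries of $c$ lie in a field generated over $\mathcal M$ by finitely many restricted derivatives of $\bar\psi$. This field is stable under each $X_i$. For each entry $c_j$, the sequence $X_i^kc_j$ is therefore algebraically dependent over $\mathcal M$. Differentiating a minimal relation gives
$$
X_i^kc_j\in\mathcal M(c_j,X_ic_j,\dots,X_i^{k-1}c_j)\quad\text{for all large }k. \tag{14}
$$

*Finite generation.* Let $E_k:=\mathcal M(\partial_\theta^\alpha c:|\alpha|\le k)$. Consider the homogeneous polynomials $P\in\mathcal M[\xi_1,\dots,\xi_q]$, of any degree $k\ge1$, such that the entries of $P(\partial_\theta)c$ lie in $E_{k-1}$. They are the homogeneous elements of a homogeneous ideal. Because $\partial_uc=0$, this ideal is stable under $\partial_u$ acting on coefficients. In characteristic zero, so is its radical.

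By (14), the radical contains every $\xi_i-b_i\xi_1$. Now $b_2$ depends on $u$, since otherwise the flow of $X_2$ would preserve $f(\theta,\cdot)$, contrary to A.1. Differentiating in $u$ shows that the radical contains $\xi_1$, and hence every $\xi_i$. Thus $E_k=E_{k-1}=:E$ for large $k$. The field $E$ is finitely generated over $\mathcal M$ and stable under all partial derivatives.

*Nontriviality.* Let $V$ be the $\mathcal L$-span of the vectors $X^\gamma c$. It is orthogonal to $\Psi$. If all derivatives of $c$ belonged to $V$, Leibniz's rule would make $c$ orthogonal to all derivatives of $\Psi$, forcing $c=0$. So some $\partial_\theta^\alpha c$ lies outside $V$. Let $D\in E$ be a nonzero maximal minor formed from this vector and a basis of $V$ chosen among the $X^\gamma c$.

*Analytic realization.* Write $E=\mathcal M(\tau,\omega)$, where $\tau$ is a finite algebraically independent tuple and $\omega$ is algebraic over $\mathcal M(\tau)$. Choose a real interior point of $\Theta_1\times U_1$ and complex values of $\tau$ at which the finitely many denominators involved, the discriminant of $\omega$ and the norm of $D$ are nonzero.

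Near this point $\omega$ is a holomorphic function of $(\theta,u,\tau)$. The derivations of $E$ become commuting holomorphic vector fields that project onto the coordinate fields of $(\theta,u)$. Frobenius' theorem gives an integral manifold $\tau=\tau(\theta,u)$. Restricting to it, we obtain a complex-valued analytic $c(\theta)$ that satisfies the same differential identities and has $D\neq0$.

For this function, the vectors $X^\gamma c$ span a bundle $V$ of constant rank that is stable under the $X_i$ and does not contain $\partial_\theta^\alpha c$. In the coordinates $(\theta_2,\dots,\theta_q,u,y=f)$ the $X_i$ are coordinate fields, so $V$ depends only on $(u,y)$. Choose an analytic $\psi(u,y)$ that annihilates $V$ but not $\partial_\theta^\alpha c$.

The kernel $c(\theta)^\top\psi(u,y)$ vanishes on the graph and is not identically zero. Lemma 1, applied to its real or imaginary part, shows that the model is IS. ∎

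## Appendix B. List of Acronyms

| Acronym | Meaning |
|---|---|
| DREM | Dynamic regressor extension and mixing |
| G+D | The interlaced estimator of [1] |
| IE | Interval excitation |
| IS | Implicitly separable |
| KP | Key problem |
| LRE | Linear regression equation |
| NLPRE | Nonlinearly parameterized regression equation |
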